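\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\calclayout

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\Fix}{Fix}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}

\title[A Short Proof for Finite Sum Projection Algorithms]{A Short Convergence Proof for Finite Sum Projection Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sequential, cyclic or parallel projections can be interlaced with incremental subgradient steps to minimize a finite sum of convex functions under finitely many convex constraints. Xu and Roshchina showed that, in finite dimensions and with diminishing nonsummable stepsizes, a bounded sequence of iterates has only optimal cluster points, and its objective values tend to the optimum. We give a short elementary proof that is the same for all three methods. It examines a single cluster point, chosen as far as possible from the solution set, and needs neither asymptotic feasibility nor asymptotic regularity as an intermediate step.
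\end{abstract}

\maketitle

\section{Introduction}

Let $C_1,\dots,C_M$ be closed convex subsets of a real Hilbert space $\HH$ with a common point, and let $f_1,\dots,f_N$ be real-valued convex functions. The subject of this note is the problem
\begin{equation}\label{min:f}
\min_{x\in C} f(x),\qquad f:=\sum_{j=1}^N f_j,\quad C:=\bigcap_{i=1}^M C_i,
\end{equation}
whose optimal value and solution set we denote by $f^*$ and $S^*$.

It is often much cheaper to work with one function $f_j$ or one projection $P_{C_i}$ than with $f$ or $P_C$. This leads to the following iteration, started from any $x_0\in\HH$:
\begin{equation}\label{alg}
\begin{cases}
x_{k,0}=x_k,\\
x_{k,j}=x_{k,j-1}-\lambda_k v_{k,j},\quad v_{k,j}\in\partial f_j(x_{k,j-1}),\quad j=1,\dots,N,\\
x_{k+1}=V_{k+1}x_{k,N}.
\end{cases}
\end{equation}
The operator in the last line is
$$
V_{k+1}:=\begin{cases}
P_{C_M}\cdots P_{C_1} & \text{in the \emph{sequential} method},\\
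P_{C_{(k\bmod M)+1}} & \text{in the \emph{cyclic} method},\\
\sum_{i=1}^M\beta_iP_{C_i} & \text{in the \emph{parallel} method},
\end{cases}
$$
where the weights $\beta_i$ are positive and sum to one.

For $M=1$ this is an incremental subgradient method, cf.\ \cite{NB2001}. The sequential method is due to De~Pierro and Helou Neto \cite{DN2009}, and related schemes were studied in \cite{Nur2008,ND2009,CZ2014,Iid2016}. Xu and Roshchina treated all three methods without assuming that $S^*$ is bounded. Our purpose is to give a simpler proof of their result \cite[Theorem~1.1]{XR2019}.

\begin{theorem}\label{th:main}
Let $\dim\HH<\infty$ and $S^*\neq\emptyset$, and let $\{x_k\}$ be a bounded sequence generated by any of the three methods. Suppose that each $f_j$ is defined on a convex set $D_j\subseteq\HH$ containing the points $x_{k,j-1}$, that $\|v_{k,j}\|\le L_j$ for all $k$ and some constants $L_1,\dots,L_N$, and that
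$$
0<\lambda_k\to0,\qquad \sum_{k=0}^\infty\lambda_k=\infty.
$$
Then all cluster points of $\{x_k\}$ lie in $S^*$, and $f(x_k)\to f^*$.
\end{theorem}

Problem \eqref{min:f} is posed in \cite{XR2019} with $D_j=\HH$, and then each $f_j$ is automatically continuous. For smaller domains we read the theorem with the understanding that $f$ is defined on $C$ and at the iterates $x_k$, and that $f_j$ is continuous on $D_j$. Continuity is not listed in the statement in \cite{XR2019}, but the proof there appeals to the continuity of the objective, and without an assumption of this kind the statement is false. Section~\ref{ssec:assumptions} gives counterexamples and records the weaker conditions that our proof uses.

The proof in \cite{XR2019} has two stages. The first establishes asymptotic feasibility, that is, convergence to zero of the distance from $x_k$ to $C$. This is done by one argument for parallel projections, by a longer one for cyclic projections, and by citing \cite{DN2009} for sequential projections. The second stage proves that $\|x_{k+1}-x_k\|\to0$ and $\liminf f(x_k)=f^*$, and then traps the iterates near $S^*$ by induction. Asymptotic feasibility is also a separate stage in \cite{ND2009} and in \cite[Theorems~6 and~9]{CZ2014}.

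We replace both stages by the study of one point. Among the cluster points farthest from $S^*$, we pick one at which the squared distance to $S^*$ decreases by at most $o(\lambda_k)$ per step. This point is feasible, since otherwise the preceding $M$ iterates would yield a cluster point that is farther still. It is then optimal, by the subgradient inequality. So the farthest cluster point is at distance zero.

The idea of testing optimality only along steps at which a distance fails to decrease is not new. It underlies Maing\'e's lemma \cite{Mai2008} and the analysis of bilevel methods by Cabot \cite{Cab2005} and Solodov \cite{Sol2007}, and our Lemma~\ref{le:seq} is a variant of the sequence lemmas in \cite{Mai2008,SY2012}. For finite sums, Iiduka \cite[Theorem~3.2]{Iid2016} uses Maing\'e's lemma in a two-case argument, obtaining one optimal cluster point in general and convergence under strict or strong convexity. What we add is the use of a subsequence that also attains the upper limit of the distance to $S^*$. This reduces feasibility, for all three methods, to the single line \eqref{eq:chain}, which is in the spirit of LaSalle's invariance principle.

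Section~\ref{sec:prelim} recalls a standard property of projections. The cluster point is constructed in Section~\ref{sec:feas} and shown to be optimal in Section~\ref{sec:conv}. Section~\ref{sec:gen}, which the proof does not need, discusses extensions and limitations.

\section{Notation and Preliminaries}\label{sec:prelim}

The assumptions of Theorem~\ref{th:main} are in force through Section~\ref{sec:conv}. The set $S^*$ is nonempty and closed, so we may put
$$
d(x):=\min_{z\in S^*}\|x-z\|,\qquad r:=\limsup_{k\to\infty}d(x_k)<\infty.
$$
Our task is to show that $r=0$.

Recall that $v\in\partial f_j(x)$ means $f_j(z)\ge f_j(x)+\langle v,z-x\rangle$ for all $z\in D_j$. Recall also (see \cite{BC}) that $P_{C_i}$ is continuous and satisfies
\begin{equation}\label{eq:proj}
\|P_{C_i}x-z\|^2\le\|x-z\|^2-\|x-P_{C_i}x\|^2,\qquad x\in\HH,\ z\in C_i.
\end{equation}
In particular each $V_k$ is continuous. The next fact is the familiar paracontraction property, cf.\ \cite{EKN1992}.

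\begin{proposition}\label{prop:V}
Let $V$ be one of the operators $V_k$ and let $x\in\HH$. Then $d(Vx)\le d(x)$. If equality holds, then $Vx=x$ and $x$ belongs to every set $C_i$ that occurs in $V$.
\end{proposition}

\begin{proof}
If $x$ belongs to all these sets, then $Vx=x$. Otherwise let $z\in S^*$ be nearest to $x$; it suffices to show that $\|Vx-z\|<\|x-z\|$. By \eqref{eq:proj}, each projection brings any point that it moves strictly closer to $z$. This settles the cyclic and sequential cases, as at least one projection moves the point. The parallel case follows from $\|Vx-z\|\le\sum_i\beta_i\|P_{C_i}x-z\|$.
\end{proof}

\section{Feasibility of a Farthest Cluster Point}\label{sec:feas}

The following lemma supplies the point on which the proof rests.

\begin{lemma}\label{le:point}
There are a point $p\in C$ with $d(p)=r$ and an infinite set $K\subseteq\NN$ such that $x_k\to p$ along $K$ and
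\begin{equation}\label{eq:slow}
\limsup_{k\in K}\frac{d^2(x_k)-d^2(x_{k+1})}{\lambda_k}\le0.
\end{equation}
\end{lemma}

We obtain $K$ from an observation on real sequences, which is the only place where $\sum\lambda_k=\infty$ is used.

\begin{lemma}\label{le:seq}
Let $\{a_k\}$ be a bounded real sequence with upper limit $a$. There is an infinite set $K\subseteq\NN$ along which $a_{k+1}\to a$ and $\limsup\,(a_k-a_{k+1})/\lambda_k\le0$.
\end{lemma}

\begin{proof}
For each $\varepsilon>0$, infinitely many $k$ satisfy
\begin{equation}\label{eq:select}
a_{k+1}>\max\{a-\varepsilon,\ a_k-\varepsilon\lambda_k\}.
\end{equation}
Indeed, if \eqref{eq:select} failed for all $k\ge m$, iterating the opposite inequality would give $a_{n+1}\le\max\{a-\varepsilon,\ a_m-\varepsilon\sum_{k=m}^n\lambda_k\}$ for $n\ge m$. The right side equals $a-\varepsilon$ for large $n$, contrary to the definition of $a$. Now take $K=\{k_1<k_2<\cdots\}$, where $k_n$ satisfies \eqref{eq:select} with $\varepsilon=1/n$.
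\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:point}]
Lemma~\ref{le:seq} with $a_k=d^2(x_k)$ gives a set $K$ along which $d(x_{k+1})\to r$ and \eqref{eq:slow} holds. Passing to an infinite subset, we may assume that the elements of $K$ are at least $M$ and congruent modulo $M$, and, by boundedness, that the limits
$$
p_i:=\lim_{k\in K}x_{k+1-i},\qquad i=0,1,\dots,M,
$$
exist. For $0\le i<M$ the operator $W_i:=V_{k+1-i}$ then does not depend on $k\in K$. Since
\begin{equation}\label{eq:inner}
\|x_{k,j}-x_k\|\le(L_1+\dots+L_N)\lambda_k\to0,\qquad j=0,\dots,N,
\end{equation}
taking limits in $x_{k+1-i}=W_ix_{k-i,N}$ yields $p_i=W_ip_{i+1}$. By Proposition~\ref{prop:V}, and because $p_M$ is a cluster point of $\{x_k\}$,
\begin{equation}\label{eq:chain}
r=d(p_0)\le d(p_1)\le\dots\le d(p_M)\le r.
\end{equation}
Thus equality holds throughout. By Proposition~\ref{prop:V} again, the $p_i$ all equal one point $p$, which lies in every set occurring in $W_0,\dots,W_{M-1}$. Any $M$ consecutive steps use all the sets, so $p\in C$. Finally, $d(p)=r$ and $x_k\to p_1=p$ along $K$.
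\end{proof}

\section{From one cluster point to convergence}\label{sec:conv}

It remains to apply the usual estimate for a subgradient step, as in \cite{NB2001}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $k$ and let $z\in S^*$ be nearest to $x_k$. Expanding the square and using the subgradient inequality, we get
$$
\|x_{k,j}-z\|^2\le\|x_{k,j-1}-z\|^2-2\lambda_k\bigl[f_j(x_{k,j-1})-f_j(z)\bigr]+\lambda_k^2L_j^2.
$$
Sum over $j$. Since $\|x_{k,0}-z\|=d(x_k)$ and $\|x_{k,N}-z\|\ge d(x_{k,N})\ge d(x_{k+1})$, the result is
\begin{equation}\label{eq:est}
\sum_{j=1}^Nf_j(x_{k,j-1})\le f^*+\frac{d^2(x_k)-d^2(x_{k+1})}{2\lambda_k}+\frac{\lambda_k}{2}\sum_{j=1}^NL_j^2.
\end{equation}
Take $p$ and $K$ from Lemma~\ref{le:point} and let $k\to\infty$ in $K$. Each $x_{k,j-1}$ tends to $p$ by \eqref{eq:inner}, so \eqref{eq:est} and \eqref{eq:slow} give $f(p)\le f^*$. As $p\in C$, we have $p\in S^*$, and hence $r=d(p)=0$.

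Therefore all cluster points of $\{x_k\}$ lie in $S^*$. Every subsequence of $\{x_k\}$ has a further subsequence converging to such a point, so $f(x_k)\to f^*$ by continuity.
\end{proof}

\section{Generalizations}\label{sec:gen}

\subsection{The Assumptions on the Objective}\label{ssec:assumptions}

\begin{remark}\label{re:lsc}
Extend $f_j$ by $+\infty$ outside $D_j$, and let $f^*$ be finite and attained. To prove $r=0$ we used continuity only to know that $S^*$ is closed and that $f(p)\le\liminf_{k\in K}\sum_jf_j(x_{k,j-1})$. So the first conclusion of Theorem~\ref{th:main} holds whenever the extended functions are lower semicontinuous at the points of $C$, even if $D:=\bigcap_jD_j$ contains neither $C$ nor the iterates. The second conclusion follows if, in addition, $x_k\in D$ for large $k$ and $f|_D$ is continuous at the points of $S^*$.
\end{remark}

Neither of these two continuity conditions can be omitted. In the next two examples $\HH=\RR^2$ with coordinates $(s,t)$, $C_1=\{t=0\}$ and $\lambda_k=1/(k+1)$.

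\begin{example}
Let $N=1$ and $D_1=\{t\ge0\}$, and define the convex function $f$ by $f(s,0)=1+s^2$ and $f(s,t)=0$ for $t>0$. Let $C_2=\RR^2$, so that $S^*=\{(0,0)\}$ and $f^*=1$. From $x_0=(1,1)$ the parallel method with equal weights meets only zero subgradients and gives $x_k=(1,2^{-k})$. Both conclusions fail.
\end{example}

\begin{example}
Let $f_1(s,t)=-t$ on $\RR^2$, and let $f_2(s,t)=s^2/(4t)$ for $t>0$, with $f_2(0,0)=0$. Both functions are convex, and their extensions are lower semicontinuous. Let $C_2=\{t\ge s^2\}$, so that $C=\{(0,0)\}$ and $f^*=0$, and run the sequential method from $x_0=(\frac12,\frac14)$. By induction,
$$
x_k=(s_k,s_k^2),\qquad 0<s_k\le\tfrac12\left(\tfrac34\right)^k\le\lambda_k.
$$
Indeed, $x_{k,1}=(s_k,s_k^2+\lambda_k)$, the step for $f_2$ multiplies the first coordinate by a factor in $(\frac12,\frac34]$, and the projections return a point of the parabola with a smaller positive first coordinate. The gradients $\nabla f_2(x_{k,1})$ are bounded because $s_k\le\lambda_k$. Yet $f(x_k)=\frac14-s_k^2\to\frac14\ne f^*$.
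\end{example}

\begin{remark}
The assumption $S^*\ne\emptyset$ in Theorem~\ref{th:main} follows from the others. For any real $c>f^*$, the proof applies with $c$ in place of $f^*$ and the nonempty closed set $\{x\in C:f(x)\le c\}$ in place of $S^*$. Each cluster point of $\{x_k\}$ lies in all these sets, and so is optimal.
\end{remark}

\subsection{Other Operators and Orders}

\begin{remark}
A paracontraction \cite{EKN1992} is a continuous map $V:\HH\to\HH$ such that $\|Vx-z\|<\|x-z\|$ whenever $z\in\Fix V$ and $x\notin\Fix V$. Theorem~\ref{th:main} remains true if the $V_k$ come from a finite family of paracontractions with common fixed point set $C$, provided that, for some $m$, each member occurs in any $m$ consecutive steps. Proposition~\ref{prop:V}, with the equality case $Vx=x$, is then immediate. In the proof of Lemma~\ref{le:point}, replace $M$ by $m$ and shrink $K$ so that the tuple $(V_{k+1},\dots,V_{k+2-m})$ is constant on it. This covers the projection orders with bounded gaps mentioned at the end of \cite[Section~5]{XR2019}.
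\end{remark}

Xu and Roshchina ask there whether it is enough to use each set infinitely often. It is not.

\begin{example}
Let $\HH=\RR$, $N=1$, $f(x)=x^2/2$, $C_1=\{1\}$, $C_2=\RR$, $\lambda_k=1/(k+2)$ and $x_0=1$. Take $V_k=P_{C_1}$ if $k$ is a factorial, and $V_k=P_{C_2}$ otherwise. Then $x_k=(n!+1)/(k+1)$ for $n!\le k<(n+1)!$. The sequence is bounded and has the infeasible cluster point $0$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{Cab2005}
A.~Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, \emph{SIAM J. Optim.} 15 (2005), 555--572.

\bibitem{CZ2014}
Y.~Censor and A.~J. Zaslavski, String-averaging projected subgradient methods for constrained minimization, \emph{Optim. Methods Softw.} 29 (2014), 658--670; arXiv:1308.6378.

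\bibitem{DN2009}
A.~R. De~Pierro and E.~S. Helou Neto, From convex feasibility to convex constrained optimization using block action projection methods and underrelaxation, \emph{Int. Trans. Oper. Res.} 16 (2009), 495--504.

\bibitem{EKN1992}
L.~Elsner, I.~Koltracht and M.~Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, \emph{Numer. Math.} 62 (1992), 305--319.

\bibitem{ND2009}
E.~S. Helou Neto and A.~R. De~Pierro, Incremental subgradients for constrained convex optimization: a unified framework and new methods, \emph{SIAM J. Optim.} 20 (2009), 1547--1572.

\bibitem{Iid2016}
H.~Iiduka, Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings, \emph{Math. Program.} 159 (2016), 509--538; arXiv:1510.06148.

\bibitem{Mai2008}
P.-E. Maing\'e, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, \emph{Set-Valued Anal.} 16 (2008), 899--912.

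\bibitem{NB2001}
A.~Nedi\'c and D.~P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, \emph{SIAM J. Optim.} 12 (2001), 109--138.

\bibitem{Nur2008}
E.~A. Nurminski, The use of additional diminishing disturbances in Fejer models of iterative algorithms, \emph{Comput. Math. Math. Phys.} 48 (2008), 2154--2161.

\bibitem{SY2012}
S.~Saejung and P.~Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, \emph{Nonlinear Anal.} 75 (2012), 742--750.

\bibitem{Sol2007}
M.~Solodov, An explicit descent method for bilevel convex optimization, \emph{J. Convex Anal.} 14 (2007), 227--237.

\bibitem{XR2019}
H.-K. Xu and V.~Roshchina, Projection algorithms for finite sum constrained optimization, arXiv:1901.01680, 2019.

\end{thebibliography}

\end{document}
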